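# A Short Proof of the Lie Bracket Extension of the Artstein-Sontag Theorem for Sampled-Data Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Tsinias states that a single-input affine system with unconstrained input is weakly globally asymptotically stabilizable by sampled-data feedback, if a positive definite and proper function satisfies a Lie bracket relaxation of the Artstein-Sontag condition. We give a short, self-contained proof. Minimizing the function over the closure of a reachable set shows that the origin can be approached inside every sublevel set. A feedback is then obtained by following a route with the fewest sampling periods to a smaller neighborhood of the origin. The proof needs $C^1$ instead of $C^2$ data and gives any prescribed constant sampling period. As in the original theorem, the input may vary between samples and no regularity with respect to the sampled state is asserted.

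## 1. Introduction

The Artstein-Sontag theorem [2], [9] derives a stabilizing feedback from a control Lyapunov function for systems that are affine in the control:

$$\dot x=f(x)+ug(x),\quad (x,u)\in\mathbb R^n\times\mathbb R,\qquad f(0)=0. \tag{1.1}$$

Tsinias [11, Proposition 2] showed that, when sampled-data feedback is allowed, the derivatives of the function along $f$ and $g$ may vanish together, provided that its derivative along $[f,g]$ does not. The purpose of this note is to give a simpler proof of that theorem.

The proof in [11] has a local and a global part. The local part finds a control that decreases the function, through a second order expansion along two composed flows. The global part deals with general systems

$$\dot x=F(x,u),\quad (x,u)\in\mathbb R^n\times\mathbb R^\ell,\qquad F(0,0)=0, \tag{1.2}$$

and extends a Lyapunov criterion of [10]. It patches the local controls by means of a locally finite covering, bounds the decrease locally from below, and examines the limit points of the sampled states. The later works [5], [12], [13] treat brackets of higher order and a semi-global notion with prescribed sampling times. They also combine a local decrease with a Lyapunov criterion, and compute the decrease by the Campbell-Baker-Hausdorff formula.

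We replace both parts. Instead of constructing a decreasing control, we apply the first derivative test at a single minimum point. Instead of patching controls and estimating their effect, we use the fact that a positive integer cannot decrease forever. The sampling times are equally spaced, so their divergence to infinity needs no separate argument.

The ingredients have classical sources. The use of large inputs to follow $\pm g$, and the conjugation of the drift by the flow of $g$, belong to the enlargement technique of Jurdjevic and Kupka [7], [8]. Related pairs of opposite inputs appear in [12], [13]. Following a route with the fewest steps is the usual minimum time idea for discrete-time systems; see [6] for a related passage from controllability to feedback. That asymptotic controllability implies stabilizability is known for other notions of feedback [1], [4], where nested neighborhoods of the origin are used as well. Our contribution is the short argument obtained by combining these ideas.

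Section 2 constructs the feedback for (1.2) from a reachability property (Proposition 1). Section 3 verifies this property for (1.1), which proves the theorem (Proposition 2). The results of [11] on interconnected systems are not considered.

*Notation and Definitions:* We assume that $F$ is locally Lipschitz. Controls are Borel measurable and bounded on bounded time intervals. For vector fields $X,Y$ and a function $\Phi$ we write $X\Phi:=(D\Phi)X$ and $[X,Y]:=(DY)X-(DX)Y$, and we denote by $e^{tX}$ the local flow of $X$. From the theory of differential equations we use only local existence, uniqueness, continuous dependence on initial values and parameters, and the variational equation of a $C^1$ flow.

The next two definitions are those of [11].

**Definition 1.** System (1.2) is *globally asymptotically controllable* (GAC), if a control can be assigned to each initial state so that the resulting solutions exist for all $t\ge0$ and satisfy

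$$\forall\varepsilon>0\ \ \exists\delta>0:\quad |x(0)|\le\delta\ \Rightarrow\ |x(t)|\le\varepsilon\ \text{ for all }t\ge0; \tag{1.3a}$$

$$\lim_{t\to\infty}x(t)=0\ \text{ for every }x(0)\in\mathbb R^n. \tag{1.3b}$$

**Definition 2.** System (1.2) is *weakly globally asymptotically stabilizable by sampled-data feedback* (SDF-WGAS), if for each $\sigma>0$ there are maps $T:\mathbb R^n\to[0,\sigma]$ and $\varphi:\mathbb R^+\times\mathbb R^+\times\mathbb R^n\to\mathbb R^\ell$ with the following properties. Both vanish at $x=0$, and $\varphi(\cdot,\cdot,x)$ is measurable and essentially bounded for each $x$. For every $x(0)\ne0$ the closed loop

$$\dot x(t)=F\big(x(t),\varphi(t,t_k,x(t_k))\big),\quad t\in[t_k,t_{k+1}),\qquad t_0=0,\quad t_{k+1}=t_k+T(x(t_k)), \tag{1.4}$$

generates a strictly increasing sequence $t_k\to\infty$. Its solutions, together with the zero solution for $x(0)=0$, satisfy (1.3a,b).

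## 2. A General Criterion

By an *arc* we mean a solution of (1.2), for some control, on a compact time interval, possibly of length zero. For an open set $\Omega$ and $x\in\Omega$, let $K(x,\Omega)$ be the closure of the set of end points of all arcs that start at $x$ and lie in $\Omega$. For $j\in\mathbb Z$ put

$$B_j:=\{x:|x|<2^j\},\qquad Z_j:=\{x\in B_j:\ 0\in K(x,B_j)\}.$$

Thus $Z_j$ consists of the states from which zero can be approached without leaving $B_j$, and $Z_{j-1}\subset Z_j\subset B_j$. Our hypothesis is:

$$\text{every } Z_j \text{ contains a neighborhood of zero, and }\ \bigcup_{j\in\mathbb Z}Z_j=\mathbb R^n. \tag{2.1}$$

**Proposition 1.** If (2.1) holds, then (1.2) is SDF-WGAS. Moreover, for every $\sigma>0$ one can take $T(x)=\sigma$ for all $x\neq0$.

**Remark 1.** A GAC system satisfies (2.1), by (1.3a,b) and boundedness of convergent solutions. Hence Proposition 1 shows that GAC, SDF-WGAS and (2.1) are equivalent.

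**Proof of Proposition 1:** Fix $\sigma>0$. For $x\ne0$ let $j=j(x)$ be the least integer with $x\in Z_j$. It exists by (2.1) and because $Z_j\subset B_j$. A *route from $x$* is an arc that starts at $x$, lies in $B_j\setminus\{0\}$, ends in $Z_{j-1}$, and has duration $N\sigma$ for some integer $N\ge1$.

Routes exist. Indeed, since $F(0,0)=0$ and $Z_{j-1}$ contains a neighborhood of zero, there is $\delta\in(0,|x|)$ such that every solution with zero input and initial norm $\delta$ stays in $Z_{j-1}$ during $[0,\sigma]$. By uniqueness, such a solution never vanishes. Since $x\in Z_j$, some arc from $x$ in $B_j$ reaches norm $\delta$. Stop it the first time it does so, and continue with zero input until the next multiple of $\sigma$. The result is a route.

For each $x\neq0$ choose a route with the least possible $N$. Call this number $N(x)$ and the control $u_x$. Define

$$T(x):=\sigma,\qquad \varphi(t,s,x):=u_x(t-s)\quad\text{for } x\ne0,\ \ 0\le t-s<\sigma,$$

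and set $T(0):=0$ and $\varphi:=0$ elsewhere.

In one period the closed loop follows the chosen route from $x$ to a state $x^+\ne0$. The rest of the route leads from $x^+$ into $Z_{j-1}\subset Z_j$ without leaving $B_j$, so $x^+\in Z_j$. If $x^+\notin Z_{j-1}$, that rest is itself a route from $x^+$, and it is one period shorter. Therefore

$$\text{either}\quad j(x^+)<j(x),\qquad\text{or}\quad j(x^+)=j(x)\ \text{ and }\ N(x^+)<N(x). \tag{2.2}$$

Now let $x(0)\neq0$. The solution of (1.4) exists for all $t\ge 0$, with $t_k=k\sigma$ and $x(t_k)\neq0$. By (2.2) the integers $j_k:=j(x(t_k))$ do not increase. They cannot be eventually constant, for then the positive integers $N(x(t_k))$ would decrease forever. Hence $j_k\to-\infty$. The route from $x(t_k)$ lies in $B_{j_k}$, so

$$|x(t)|<2^{j_k}\quad\text{for all } t\ge t_k,\quad k=0,1,2,\dots$$

This gives (1.3b). For $k=0$ it shows that solutions starting in $Z_j$ remain in $B_j$. Since each $Z_j$ contains a neighborhood of zero, (1.3a) follows. ∎

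## 3. The Lie Bracket Extension of the Artstein-Sontag Theorem

Consider (1.1) with $f,g$ of class $C^1$. Assume that there is a $C^1$, positive definite and proper function $\Phi:\mathbb R^n\to\mathbb R^+$ such that, at every $x\ne0$ with $(g\Phi)(x)=0$,

$$\text{either}\quad (f\Phi)(x)<0,\qquad\text{or}\quad (f\Phi)(x)=0\ \text{ and }\ ([f,g]\Phi)(x)\ne0. \tag{3.1}$$

The following statement contains [11, Proposition 2], where $f,g,\Phi$ are $C^2$ and the sampling period depends on the state.

**Proposition 2.** Under these assumptions, (1.1) is SDF-WGAS. Moreover, for every $\sigma>0$ one can take $T(x)=\sigma$ for all $x\ne0$.

**Proof:** For $c>0$ let $\Omega_c:=\{x:\Phi(x)<c\}$, a bounded open neighborhood of zero. It suffices to show that

$$0\in K(x,\Omega_c)\quad\text{for all } c>0 \text{ and } x\in\Omega_c. \tag{3.2}$$

Indeed, (3.2) gives $\Omega_c\subset Z_j$ whenever $\Omega_c\subset B_j$. Since $\Phi$ is positive definite and proper, every $B_j$ contains some $\Omega_c$ and every $\Omega_c$ lies in some $B_j$. So (2.1) holds and Proposition 1 applies.

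Fix $c$ and $x\in\Omega_c$, and write $K:=K(x,\Omega_c)$. This set is compact and contains $x$.

**Step 1:** *If $y\in K$, $X\in\{f,g,-g\}$ and $e^{rX}y\in\Omega_c$ for all $r\in[0,t]$, then $e^{tX}y\in K$.*

This is a standard approximation (compare [3], [7]). Take arcs from $x$ in $\Omega_c$ with end points $y_k\to y$. If $X=f$, prolong them with $u=0$ for time $t$. If $X=\pm g$, prolong the $k$-th arc with $u=\pm k$ for time $t/k$; after a rescaling of time, the added piece solves

$$\xi'=\pm g(\xi)+\tfrac1k f(\xi)\ \text{ on }[0,t],\qquad \xi(0)=y_k.$$

In both cases continuous dependence shows that the added pieces exist for large $k$ and converge uniformly to $r\mapsto e^{rX}y$. Thus they lie in $\Omega_c$ for large $k$, and their end points tend to $e^{tX}y$.

**Step 2:** *A minimum point $z$ of $\Phi$ on $K$ must be zero.*

We have $\Phi(z)\le\Phi(x)<c$, so $z$ lies in the open set $\Omega_c$. For small $|s|$ and small $t\ge0$, three successive applications of Step 1 show that $e^{sg}z$, $e^{tf}e^{sg}z$ and $e^{-sg}e^{tf}e^{sg}z$ belong to $K$. Hence

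$$\Phi(e^{sg}z)\ge\Phi(z),\qquad \Phi(e^{-sg}e^{tf}e^{sg}z)\ge\Phi(z). \tag{3.3}$$

The first inequality holds for both signs of $s$, so $(g\Phi)(z)=0$. The second is an equality at $t=0$, so the derivative of its left side with respect to $t$ is nonnegative there:

$$h(s):=D\Phi(z)\,M(s)^{-1}f(e^{sg}z)\ge0\quad\text{for all small }|s|, \tag{3.4}$$

where $M(s)$ is the Jacobian matrix of $e^{sg}$ at $z$. The variational equation gives $M(0)=I$ and $M'(0)=Dg(z)$. Therefore

$$h(0)=(f\Phi)(z),\qquad h'(0)=D\Phi(z)\big(Df(z)g(z)-Dg(z)f(z)\big)=-([f,g]\Phi)(z).$$

By (3.4), $(f\Phi)(z)\ge0$. If $(f\Phi)(z)=0$, then $h$ has a local minimum at $s=0$, and so $([f,g]\Phi)(z)=0$. Thus $(g\Phi)(z)=0$, while both alternatives of (3.1) fail at $z$. This forces $z=0$ and proves (3.2). ∎

The remarks below are by-products and are not needed for Proposition 2.

**Remark 2.** (i) Step 1 adds only constant inputs. Both proofs therefore remain valid if arcs are defined with piecewise constant controls, and each $u_x$ can be chosen piecewise constant.

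(ii) Let $f,g$ be smooth and put $\operatorname{ad}_gY:=[g,Y]$. By the variational equation, the derivative of $M(s)^{-1}Y(e^{sg}z)$ is $M(s)^{-1}(\operatorname{ad}_gY)(e^{sg}z)$. Hence

$$h^{(k)}(0)=\big((\operatorname{ad}_g^kf)\Phi\big)(z),\qquad k=0,1,2,\dots$$

By (3.4), the first nonzero term of this sequence, if there is one, is positive and has even index. So (3.1) may be replaced by the following requirement: the sequence $((\operatorname{ad}_g^kf)\Phi)(x)$, $k\geq0$, has a nonzero term, and the first such term is negative or has odd index. As far as SDF-WGAS is concerned, this covers alternatives (P2) and (P3) of [12, Proposition 3]. We make no claim about the alternatives (P1) and (P4) given there.

**Remark 3.** The same minimization recovers the global Lyapunov criterion of [10] and [11, Proposition 1(iii)] for (1.2). Let $\Phi$ be continuous, positive definite and proper, and let $\beta:\mathbb R^+\to\mathbb R^+$ be continuous and increasing with $\beta(0)=0$. Suppose that from every $z\ne0$ there is an arc, of any duration, along which $\Phi\le\beta(\Phi(z))$ and at whose end $\Phi<\Phi(z)$.

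Take $x\neq0$ and $j$ with

$$\{y:\Phi(y)\le\beta(\Phi(x))\}\subset B_j. \tag{3.5}$$

Then $x\in B_j$, because the arc from $x$ lies in the set on the left. Let $z$ minimize $\Phi$ on $K(x,B_j)$, so that $\Phi(z)\le\Phi(x)$. If $z\ne0$, the arc from $z$ lies in $B_j$ by (3.5). Applying its control at reachable points near $z$ shows that its end point belongs to $K(x,B_j)$, contrary to minimality. Hence $z=0$ and $x\in Z_j$. Inclusion (3.5) holds for all $x$ near zero when $j$ is fixed, and for all large $j$ when $x$ is fixed. Thus (2.1) holds, and (1.2) is SDF-WGAS with any constant sampling period.

**Example 1.** Let $\dot x_1=x_2^p$, $\dot x_2=u$, with $p$ an odd positive integer, and let $\Phi(x)=\frac12|x|^2$. The nonzero points with $g\Phi=0$ are $z=(z_1,0)$, $z_1\ne0$. At such a point $M(s)=I$ and $h(s)=z_1s^p$, which changes sign at zero. The system is therefore SDF-WGAS, by Proposition 2 if $p=1$ and by Remark 2(ii) if $p\ge3$.
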